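# On the Cost of Avoiding Circular Defense in Non-Flat Assumption-Based Argumentation

Claude

*Autonomous unpublished manuscript*

## Abstract

In this work, we measure how far apart strong, classical and weak admissibility are in finite, possibly non-flat assumption-based argumentation (ABA). Given a framework with $n$ assumptions, we look for a second framework whose strongly admissible sets, restricted to the original assumptions, are exactly the admissible sets of the first. How many new assumptions does it need? If the second framework must be flat, it may not exist. If it may be non-flat, the worst-case answer is $\log_2 n$ up to an additive constant. The lower bound already holds for inputs that are Dung frameworks, and for flat inputs the upper bound is attained in polynomial time. With no restriction on the number of rules, the same answer holds for passing from weak to classical or to strong admissibility. We also show that the logarithm depends on how strong defense is combined with closure. Under $\Gamma$-closure, or if closure is required at each step of the defense, the worst-case answer for flat inputs is $n\pm O(\log n)$.

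## 1 Introduction

Formal argumentation studies which positions can reasonably be held when the available information is in conflict. In assumption-based argumentation (ABA) (Bondarenko et al. 1997), a position is a set of assumptions, and inference rules determine what it attacks. In *non-flat* frameworks the rules may also derive assumptions, and a position has to be *closed* under such derivations.

Three notions of self-defense are available for this setting. Classical *admissibility* (Dung 1995) asks for a counterattack against each attacker. *Strong admissibility* (Baroni and Giacomin 2007; Caminada 2014) additionally forbids circular defense. *Weak admissibility* (Baumann, Brewka, and Ulbricht 2020; Blümel, König, and Ulbricht 2024) disregards attackers that are not acceptable themselves. Berthold, Blümel, and Rapberger (2025), henceforth BBR, lifted the last two notions to non-flat ABA.

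For strong admissibility this involved a design decision. BBR first consider requiring every stage of a defense to be closed. They discard this option and require closure of the final set only. Later they introduce a third option, $\Gamma$-closure, under which a derived assumption must be included only if it is defended. All three options coincide on flat frameworks, and all three exclude circular defense.

We ask how much this exclusion restricts the positions that can be expressed. Suppose that the admissible sets of a framework rely on circular defense. *How many assumptions must be added to obtain the same positions without it, and does the answer depend on the closure condition?*

Earlier work on expressiveness mostly asks whether a family of extensions can be obtained at all. Signatures permit additional arguments that are never accepted. They have been studied for Dung frameworks (Dunne et al. 2015), collective attacks (Dvořák, Fandinno, and Woltran 2019) and flat ABA (Berthold, Rapberger, and Ulbricht 2023). Compact realizability permits no additional arguments (Baumann et al. 2014). Closest to our setting are realizability under projection (Dyrkolbotn 2014) and the faithful translations of Dvořák and Woltran (2011), which use a new argument for each original one to record its absence from an extension. We are not aware of earlier bounds on the number of additional assumptions needed to pass between the three notions of admissibility.

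Our contributions are the following. Here $n$ bounds the number of assumptions of the input, and logarithms are to base 2.

- We show that *every* family of sets of assumptions can be represented under strong admissibility with at most $\log n+3$ new assumptions. For the admissible sets of a flat framework, the construction takes polynomial time. *(Section 4)*
- We show that more than $\log n-7$ new assumptions can be necessary, even for the admissible sets of a Dung framework. The same bound holds for passing from weak to classical or strong admissibility. Both bounds persist if rules and never-accepted assumptions are free of charge. *(Section 5)*
- For the other two closure conditions, we show that the admissible sets of flat frameworks need between $n-2\log n-3$ and $n+\log n+2$ new assumptions in the worst case. Under $\Gamma$-closure, a one-to-one representation can require exponentially many. *(Section 6)*

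The appendix contains full proofs.

## 2 Background

All frameworks in this paper are finite.

### 2.1 Assumption-based Argumentation

**Definition 2.1.** An *ABA framework* (ABAF) $\mathcal D=(\mathcal L,\mathcal R,\mathcal A,c)$ consists of a set $\mathcal L$ of atoms, a set $\mathcal R$ of rules $p\leftarrow p_1,\dots,p_r$ over $\mathcal L$ with $r\ge0$, a set $\mathcal A\subseteq\mathcal L$ of assumptions, and a contrary function $c:\mathcal A\to\mathcal L$. It is *flat* if no rule has an assumption as its head.

A set $X\subseteq\mathcal A$ *derives* the atoms in the least superset of $X$ that is closed under the rules. It *attacks* $a$ if it derives $c(a)$. Its *closure* $cl(X)$ is the set of assumptions it derives. In our constructions, contraries are pairwise distinct fresh atoms, and a set in a rule body stands for the list of its members.

### 2.2 Bipolar Set-based Abstract Argumentation

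**Definition 2.2** (Berthold, Rapberger, and Ulbricht 2024). A *BSAF* is a triple $F=(A,R,S)$ with attacks $R\subseteq2^A\times A$ and supports $S\subseteq 2^A\times A$. A set $X$ *attacks* $a$ if $(T,a)\in R$ for some $T\subseteq X$. Its *closure* $cl(X)$ is the least $Y\supseteq X$ such that $(T,a)\in S$ and $T\subseteq Y$ imply $a\in Y$.

A *SETAF* is a BSAF without supports. A *Dung framework* (AF) is a SETAF in which every tail $T$ is a singleton.

Each ABAF $\mathcal D$ induces a BSAF $F_{\mathcal D}$ on its assumptions, in which every set has the same closure and attacks the same elements as in $\mathcal D$. The semantics of $\mathcal D$ are those of $F_{\mathcal D}$. Conversely, we regard a SETAF as the flat ABAF with a rule $c(a)\leftarrow T$ for each attack $(T,a)$.

A set $X$ attacks a set $Y$ if it attacks a member of $Y$. It is *conflict-free* if it does not attack itself, and *closed* if $cl(X)=X$. It *defends* $a$ if it attacks every closed set that attacks $a$. We write $\Gamma(X)$ for the set of elements that $X$ defends. Both $cl$ and $\Gamma$ are monotone.

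**Definition 2.3.** A set $E$ is *admissible*, $E\in adm(F)$, if it is conflict-free, closed, and $E\subseteq\Gamma(E)$.

### 2.3 Strong and Weak Admissibility

**Definition 2.4** (BBR, Definitions 5.2 and 5.3). A conflict-free set $E$ is *strongly defended* if each $a\in E$ is defended by a strongly defended subset of $E\setminus\{a\}$. If $E$ is also closed, it is *strongly admissible*, $E\in adm^s(F)$.

We need the definition of weak admissibility only for SETAFs. For conflict-free $E$, let $E^+$ be the set of arguments that $E$ attacks. The *reduct* $F^E$ has the arguments $A^E=A\setminus(E\cup E^+)$. Its attacks are the pairs $(T\setminus E,a)$ with $(T,a)\in R$, $T\cap E^+=\emptyset$ and $a\in A^E$.

**Definition 2.5** (Blümel, König, and Ulbricht 2024). A conflict-free set $E$ of a SETAF $F$ is *weakly admissible*, $E\in adm^w(F)$, unless there are an attack $(T,a)$ and a set $E'\in adm^w(F^E)$ with $a\in E$, $T\cap E^+=\emptyset$ and $T\setminus E\subseteq E'$.

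BBR (Section 6) extend this definition to all ABAFs.

## 3 Representing One Semantics by Another

We begin with a pattern of circular defense that supports alone cannot reproduce.

**Example 3.1.** Let $B=\{a_1,a_2,a_3\}$. For each $a\in B$, add an argument $a^*$ that attacks both $a$ and itself, and let the other two members of $B$ attack $a^*$. We call this AF a *triangle*. Its admissible sets are
$$\emptyset,\quad\{a_1,a_2\},\quad\{a_1,a_3\},\quad\{a_2,a_3\},\quad B.$$
No BSAF has exactly these strongly admissible sets. Indeed, a strong defense of $B$ has to start with an argument defended by $\emptyset$, say $a_1$. The set $\{a_1\}$ is the intersection of the closed sets $\{a_1,a_2\}$ and $\{a_1,a_3\}$. Hence it is closed, and thus strongly admissible.

We therefore allow new assumptions, which are ignored when an extension is read off.

**Definition 3.2.** Let $\mathbb S\subseteq 2^U$ and let $\tau$ be a semantics. A BSAF or ABAF $F$ whose arguments or assumptions include $U$ *represents $\mathbb S$ under $\tau$* if
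$$\mathbb S=\{E\cap U\mid E\in\tau(F)\}.$$
We call $E\cap U$ the *trace* of $E$. The representation is *one-to-one* if distinct extensions have distinct traces. An argument or assumption outside $U$ is *new*. It is *active* if it belongs to some $E\in\tau(F)$.

When $\mathbb S$ is the family of extensions of a framework, $U$ is the set of all assumptions of that framework.

**Definition 3.3.** For semantics $\sigma,\tau$ and $n\geq1$, let $\mathit{cost}_{\sigma\to\tau}(n)$ be the least $k$ with the following property. For every flat ABAF $\mathcal D$ with at most $n$ assumptions, some ABAF with at most $k$ new assumptions represents $\sigma(\mathcal D)$ under $\tau$.

The representing framework may be non-flat. This is unavoidable.

**Proposition 3.4.** No flat ABAF represents the admissible sets of a triangle under $adm^s$, whatever the number of new assumptions.

**Section Outline.** Section 4 gives the logarithmic upper bound, and Section 5 the matching lower bounds. Section 6 treats the other two closure conditions. Our constructions produce ABAFs, while our lower bounds apply to all BSAFs. The bounds on the number of new assumptions thus hold in both formalisms.

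## 4 A Logarithmic Representation

The construction exploits that closure is checked only at the end of a defense. Let $z$ be an assumption that is also a fact, and let $w$ attack it. Every extension contains $z$ and so has to attack $w$. The assumptions used for this attack need no defense if they are unattacked. In this way we can require an extension to *contain* one of a given list of sets.

It remains to exclude proper supersets of the listed sets. We let them support $w$, which is incompatible with $z$. Such a use of supports as constraints also appears in Berthold et al. (2026). It works only if the listed sets are pairwise incomparable. We ensure this by appending to each set the number of its missing elements in binary, which is the code of Berger (1961).

**Definition 4.1.** Let $|U|=n$, $\ell=\lceil\log(n+1)\rceil$ and $V=U\cup\{b_0,\dots,b_{\ell-1}\}$. Give each member of $U$ weight $1$, and give $b_i$ weight $2^i$. Let $wt(Y)$ be the total weight of $Y\cap V$. For $X\subseteq U$, let $\widehat X$ be the unique subset of $V$ with $\widehat X\cap U=X$ and $wt(\widehat X)=n$.

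For $\mathbb S\subseteq2^U$, the ABAF $\mathcal D_{\mathbb S}$ has the assumptions $V\cup\{z,w\}$ and the rules
$$\begin{aligned}
z&\leftarrow &\qquad c(w)&\leftarrow\widehat X &&\text{for } X\in\mathbb S,\\
c(z)&\leftarrow w &\qquad w&\leftarrow Y &&\text{for } Y\subseteq V \text{ with } wt(Y)>n.
\end{aligned}$$

**Example 3.1 (continued).** View the five admissible sets as a family over $B$. Their codes are $\{b_0,b_1\}$, the three sets $\{a_i,a_j,b_0\}$, and $B$. Each code consists of unattacked assumptions and defends $z$. The set $\{a_1\}$ is still strongly defended, but it is not closed. Its closure $\{a_1,z\}$ does not defend $z$.

**Proposition 4.2.** For every $\mathbb S\subseteq 2^U$,
$$adm^s(\mathcal D_{\mathbb S})=adm(\mathcal D_{\mathbb S})=\{\widehat X\cup\{z\}\mid X\in\mathbb S\}.$$

As defined, $\mathcal D_{\mathbb S}$ has exponentially many rules. To shorten it, we would like to test membership in $\mathbb S$ by means of rules. Rules cannot in general detect that an assumption is absent. However, a set of weight exactly $n$ omits $a$ if and only if its members other than $a$ already have weight at least $n$. This is the pseudo-complement technique of Berkowitz (1982), and it needs no further assumptions.

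**Proposition 4.3.** Given a Boolean circuit that decides membership in $\mathbb S\subseteq2^U$, one can compute in polynomial time an ABAF with the same assumptions, admissible sets and strongly admissible sets as $\mathcal D_{\mathbb S}$.

We summarize the upper bound.

**Theorem 4.4.** Let $|U|=n\ge 1$. Every family $\mathbb S\subseteq2^U$ is represented one-to-one, under both $adm^s$ and $adm$, by an ABAF with
$$\lceil\log(n+1)\rceil+2\le\log n+3$$
new assumptions. If $\mathbb S$ is the family of admissible sets of a given flat ABAF, or of an explicitly given BSAF, such an ABAF can be computed in polynomial time.

## 5 Lower Bounds

The counter $b_0,\dots,b_{\ell-1}$ handles arbitrary families. The admissible sets of an AF are much more structured, so one might expect constantly many new assumptions to suffice for them. We show that they do not.

### 5.1 Cells and Chains for BSAFs

Defense is preserved under unions, while closedness and conflict-freeness are preserved under intersections. Strong defense has one more property: it can be built up one argument at a time.

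**Definition 5.1.** A *cell* is a family $\mathcal U\cap\mathcal I$, where $\mathcal U$ is closed under binary unions and $\mathcal I$ under binary intersections. The cell is *graded* if $\mathcal U$ can be chosen to satisfy the following condition.

**(G)** For all $X\subsetneq Y$ in $\mathcal U$, there is $y\in Y\setminus X$ with $X\cup\{y\}\in\mathcal U$.

Fixing which new arguments are accepted leaves a single cell.

**Proposition 5.2.** Suppose that a BSAF with $k$ active new arguments represents $\mathbb S$ under $\tau\in\{adm,adm^s\}$. Then $\mathbb S$ is a union of $2^k$ cells. For $\tau=adm^s$, these cells are graded.

To show that many cells are needed, we count how often a cell meets a random chain, as in Lubell's (1966) proof of Sperner's theorem.

Let $s\ge1$ and $m=3s$, and let $B_1,\dots,B_m$ be disjoint sets, called *blocks*. Choose a nonempty set $P_i\subseteq B_i$ for each $i$, possibly at random. Independently, choose a uniformly random permutation $\pi$ of $\{1,\dots,m\}$. Put
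$$X_t=P_{\pi(1)}\cup\dots\cup P_{\pi(t)}\qquad(0\le t\le m).$$
For a family $\mathcal C$, we count the visits in the middle third and the pairs of consecutive visits:
$$\begin{aligned}
N(\mathcal C)&=|\{t\mid s\le t\le2s,\ X_t\in\mathcal C\}|,\\
\Delta(\mathcal C)&=|\{t\mid1\le t\le m,\ X_{t-1}\in\mathcal C,\ X_t\in\mathcal C\}|.
\end{aligned}$$

A set outside a union-closed family covers at most one member of that family, a fact also used by Karpas (2017, Lemma 2.8). Applied to blocks, and together with its dual, this shows that the chain rarely returns to a cell after leaving it.

**Proposition 5.3.** Every cell $\mathcal C$ satisfies $\mathbb E[N(\mathcal C)]<3+\mathbb E[\Delta(\mathcal C)]$.

### 5.2 From Classical to Strong Admissibility

Let $T_m$ be the disjoint union of $m$ triangles, with blocks $B_1,\dots,B_m$. This AF has $6m$ arguments. Its admissible sets are the subsets of $B_1\cup\dots\cup B_m$ that meet no block in exactly one element. We choose the $P_i$ independently and uniformly among the two-element subsets of $B_i$, so every $X_t$ is admissible.

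The whole family $adm(T_m)$ is a single cell, so the argument has to use (G). Suppose that a graded cell contains two consecutive sets of the chain. Then one of the two sets between them lies in $\mathcal U$, and $\mathcal I$ has to exclude it. Thus one element of the new block forces another. Whenever the chain meets such a constraint, it violates it with probability at least $1/3$, and then it never visits the cell again.

**Proposition 5.4.** Every graded cell $\mathcal C\subseteq adm(T_m)$ satisfies $\mathbb E[\Delta(\mathcal C)]\le2$. Consequently, if a BSAF with $k$ active new arguments represents $adm(T_{3s})$ under $adm^s$, then $2^k>(s+1)/5$.

### 5.3 From Weak to Classical Admissibility

Under weak admissibility, acceptance can change at every step of a chain.

**Definition 5.5.** Let $W$ have even size $m\geq2$. The SETAF $O_m$ has the arguments in $W$ and two further arguments $g_j,h_j$ for each odd $j$ with $1\le j<m$. Its attacks are as follows.

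- $h_j$ attacks every argument except $h_j$ and $g_j$.
- $g_j$ attacks $h_j$.
- Every $j$-element subset of $W$ attacks $g_j$.
- Every $(j+1)$-element subset of $W$ attacks $h_j$.

A subset of $W$ with more than $j$ elements defeats $h_j$. A subset with fewer than $j$ elements leaves $g_j$ in the reduct, where it makes $h_j$ unacceptable. Thus $h_j$ excludes exactly the subsets of size $j$.

**Proposition 5.6.** The weakly admissible sets of $O_m$ are the subsets of $W$ of even size. Consequently, if $s$ is even and a BSAF with $k$ active new arguments represents $adm^w(O_{3s})$ under $adm$ or $adm^s$, then $2^k>(s+1)/3$.

### 5.4 Consequences for ABA

We can now state the main result.

**Theorem 5.7.** Let $(\sigma,\tau)$ be one of $(adm,adm^s)$, $(adm^w,adm)$ and $(adm^w,adm^s)$. For all $n\ge1$,
$$\log n-7\;<\;\mathit{cost}_{\sigma\to\tau}(n)\;\le\;\log n+3.$$
The upper bound also holds for non-flat inputs and is attained by one-to-one representations. The lower bound also holds if only active new assumptions are counted. For $(adm,adm^s)$, it is witnessed by AFs.

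In particular, the two steps from weak to classical and from classical to strong admissibility together cost no more than either step alone, up to an additive constant.

## 6 Changing the Closure (and why the Counter Fails)

We turn to the other two ways of combining closure with strong defense. The first is taken from Section 7 of BBR. The second formalizes the option that they discuss and discard in their Example 5.1.

**Definition 6.1.** Let $F$ be a BSAF.

- $E\in adm^s_\Gamma(F)$ if $E$ is strongly defended and *$\Gamma$-closed*, that is, $cl(E)\cap\Gamma(E)\subseteq E$.
- $E\in adm^s_{step}(F)$ if $E$ is conflict-free and closed, and each $a\in E$ is defended by some $E'\in adm^s_{step}(F)$ with $E'\subseteq E\setminus\{a\}$.

The construction of Section 4 fails for both. Under $\Gamma$-closure, a set that does not defend the fact $z$ may simply omit it. Under stepwise closure, no defense can start, because $\emptyset$ is not closed. The following framework shows that no other logarithmic construction works either.

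**Example 6.2.** For $n\ge2$, let $W$ have $n-1$ elements. The flat ABAF $M_n$ has the assumptions $W\cup\{v\}$. The assumption $v$ attacks every assumption, including itself, and it is attacked by every strict majority of $W$. The admissible sets are $\emptyset$ and the strict majorities of $W$.

Under both semantics, a minimal majority has to be almost determined by the new assumptions before any of its members is accepted. There are exponentially many minimal majorities to choose from.

**Proposition 6.3.** Suppose that a BSAF with $k$ active new arguments represents $adm(M_n)$ under $adm^s_\Gamma$ or $adm^s_{step}$. Then $k\ge n-2\log n-3$. If the representation is one-to-one and under $adm^s_\Gamma$, then $k\ge2^{n-3}/n-n$.

Conversely, it suffices to announce the intended set in advance, on a separate copy of the assumptions.

**Proposition 6.4.** Let $|U|=n$ and $\emptyset\in\mathbb S\subseteq2^U$. There is an ABAF with $n+\lceil\log(n+1)\rceil+1$ new assumptions that represents $\mathbb S$ under both $adm^s_\Gamma$ and $adm^s_{step}$.

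The empty set is admissible in every flat ABAF, so the two propositions give the following.

**Theorem 6.5.** For $\tau\in\{adm^s_\Gamma,adm^s_{step}\}$ and all $n\ge1$,
$$n-2\log n-3\;\le\;\mathit{cost}_{adm\to\tau}(n)\;\le\;n+\log n+2.$$

Proposition 6.4 covers families with several maximal members. This conflicts with the claim in Section 7 of BBR that there is a unique maximal strongly $\Gamma$-admissible set. With the definitions as published, that claim fails. None of our proofs uses it.

**Example 6.6.** Take arguments $a,b,d,e$, the attacks $(\{b\},a)$ and $(\{e\},d)$, and the support $(\{b\},d)$. Every closed attacker of $a$ contains $d$, so $\{a,e\}$ is strongly defended, and it is closed. The set $\{b,e\}$ is unattacked, and it is $\Gamma$-closed because it does not defend $d$. Both sets are therefore strongly $\Gamma$-admissible, but their union is not conflict-free.

## 7 Conclusion

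We have determined, up to an additive constant, how many new assumptions are needed in the worst case to pass from weak to classical and from classical to strong admissibility. For eliminating circular defense from a flat framework with $n$ assumptions, the picture is as follows.

| Target | Worst-case number of new assumptions |
|---|---|
| Flat ABA | no finite number suffices |
| Non-flat ABA, closure at each step | $n\pm O(\log n)$ |
| Non-flat ABA, $\Gamma$-closure | $n\pm O(\log n)$ |
| Non-flat ABA, closure of the final set | $\log n\pm O(1)$ |

When only the final set must be closed, the absence of circular defense says little about the positions themselves, since any family can be given this form with a short counter. The other two closure conditions make such a re-encoding exponentially more expensive. This gives a quantitative way to compare the definitions, alongside the principles studied by BBR.

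One question remains open. Theorem 4.4 applies to the admissible sets of non-flat ABAFs, but for these inputs we have not bounded the number of rules by a polynomial. We do not know whether polynomially many rules and logarithmically many new assumptions can be achieved together.

## A Omitted Proofs of Section 3

A *defense order* of a set $X$ is an enumeration $x_1,\dots,x_r$ of $X$ in which each $x_i$ is defended by $\{x_1,\dots,x_{i-1}\}$. Let $\mathcal O(F)$ be the family of sets that have a defense order. The second part of the next lemma is a variant of Proposition 5.4 of BBR.

**Lemma A.1.** Let $F$ be a BSAF.

1. $\mathcal O(F)$ is closed under unions and satisfies (G).
2. A set is strongly defended if and only if it is conflict-free and belongs to $\mathcal O(F)$.

In particular, $adm^s(F)\subseteq adm(F)$.

*Proof.* (1) Concatenate two defense orders and keep only the first occurrence of each element. By monotonicity of $\Gamma$, the result is a defense order of the union. For (G), let $y$ be the first element outside $X$ in a defense order of $Y$. All its predecessors lie in $X$, so $y$ can be appended to a defense order of $X$.

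(2) Let $E$ be strongly defended. By induction on $|E|$, each $a\in E$ is defended by some $E_a\in\mathcal O(F)$ with $E_a\subseteq E\setminus\{a\}$. Then $E$ is the union of the sets $E_a\cup\{a\}\in\mathcal O(F)$, and (1) applies. Conversely, the prefixes of a defense order of a conflict-free set are conflict-free. By induction on their length, they are strongly defended.

The last claim follows from the monotonicity of $\Gamma$. ∎

**Proof of Proposition 3.4.** Suppose there is such an ABAF. Take a strongly admissible set with nonempty trace, and cut a defense order of it after the first member of $U$. This prefix is strongly defended by Lemma A.1, and it is closed by flatness. Its trace is a singleton, but no singleton is admissible in a triangle. ∎

## B Omitted Proofs of Section 4

**Proof of Proposition 4.2.** We use only the following properties of $\mathcal D_{\mathbb S}$.

- **(P1)** No set attacks a member of $V$. A set attacks $z$ if and only if it derives $w$. Every set derives $z$, and no rule has its head in $V$.
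- **(P2)** A set $Y\subseteq V\cup\{z\}$ derives $w$ if and only if $wt(Y)>n$.
- **(P3)** A set $Y\subseteq V\cup\{z\}$ with $wt(Y)\le n$ attacks $w$ if and only if $Y\cap V=\widehat X$ for some $X\in\mathbb S$.

The first two are immediate from the rules. The third holds because all weights in $V$ are positive and $wt(\widehat X)=n$.

Let $E$ be admissible. It is closed, so $z\in E$. It is conflict-free, so it does not derive $w$. Hence $w\notin E$, and $wt(E)\le n$ by (P2). By (P1), the set $\{z,w\}$ is closed and attacks $z$, so $E$ attacks it. Since $E$ does not attack $z$, it attacks $w$. By (P3), $E=\widehat X\cup\{z\}$ for some $X\in\mathbb S$.

Conversely, let $X\in\mathbb S$ and $E=\widehat X\cup\{z\}$. By (P1) and (P2), $E$ is closed and conflict-free. The members of $\widehat X$ are unattacked. Every closed attacker of $z$ contains $w$, and $\widehat X$ attacks $w$ by (P3). Listing $\widehat X$ first and $z$ last therefore gives a defense order. By Lemma A.1, $E$ is strongly admissible, and hence admissible. ∎

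**Proof of Proposition 4.3.** It suffices to obtain (P1)–(P3) with polynomially many rules. None of the auxiliary atoms below is an assumption.

For a set $V'=\{v_1,\dots,v_p\}\subseteq V$, take fresh atoms $q_{i,j}$ for $0\le i\le p$ and $0\le j\le n+1$. Add the fact $q_{0,0}\leftarrow$ and, for $i\ge1$ and all $j$, the rules
$$q_{i,j}\leftarrow q_{i-1,j},\qquad q_{i,j}\leftarrow v_i,\ q_{i-1,\max(0,\,j-wt(\{v_i\}))}.$$
By induction on $i$, a set $Y$ derives $q_{i,j}$ if and only if $wt(Y\cap\{v_1,\dots,v_i\})\ge j$. Write $[V'\ge j]$ for $q_{p,j}$. We include these rules for $V'=V$, and for $V'=V\setminus\{a\}$ with $a\in U$.

By De Morgan's laws, and at most doubling its size, we may assume that the circuit negates only inputs. Represent an input $a$ by the assumption $a$, and its negation by $[V\setminus\{a\}\ge n]$. Represent each gate by a fresh atom, with one rule for a conjunction and one rule per input for a disjunction. Let $out$ be the atom of the output. Finally, add
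$$z\leftarrow,\qquad c(z)\leftarrow w,\qquad w\leftarrow[V\ge n+1],\qquad c(w)\leftarrow out,\ [V\ge n].$$

Properties (P1) and (P2) are immediate. For (P3), a set of weight below $n$ does not attack $w$. If $wt(Y)=n$, then $Y\cap V=\widehat X$ for $X=Y\cap U$. In this case $Y$ derives $[V\setminus\{a\}\ge n]$ exactly when $a\notin X$. Hence $Y$ derives $out$, and thus $c(w)$, exactly when $X\in\mathbb S$. ∎

**Proof of Theorem 4.4.** The first claim follows from Proposition 4.2, since $\lceil\log(n+1)\rceil=\lfloor\log n\rfloor+1$.

In a flat ABAF, a conflict-free set $X$ is admissible if and only if the set of all assumptions not attacked by $X$ does not attack $X$. In a BSAF, $X$ defends $a$ if and only if $X$ attacks $cl(T)$ for every attack $(T,a)$. In both cases admissibility is decidable in polynomial time. A circuit for it can therefore be generated in polynomial time, and Proposition 4.3 applies. ∎

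## C Omitted Proofs of Section 5

**Proof of Proposition 5.2.** Let $F$ be the representing BSAF and $Z$ its set of active new arguments. The family $\mathcal I$ of closed conflict-free sets is closed under intersections. Put $\mathcal U=\{E\mid E\subseteq\Gamma(E)\}$ if $\tau=adm$, and $\mathcal U=\mathcal O(F)$ if $\tau=adm^s$. By monotonicity of $\Gamma$ and Lemma A.1, $\mathcal U$ is closed under unions and $\tau(F)=\mathcal U\cap\mathcal I$. In the second case $\mathcal U$ also satisfies (G).

For $H\subseteq Z$, put
$$\mathcal U_H=\{X\subseteq U\mid X\cup H\in\mathcal U\},\qquad\mathcal I_H=\{X\subseteq U\mid X\cup H\in\mathcal I\}.$$
Closure under unions and (G) pass from $\mathcal U$ to $\mathcal U_H$. Closure under intersections passes from $\mathcal I$ to $\mathcal I_H$. Every extension is a subset of $U\cup Z$, so $\mathbb S$ is the union of the $2^k$ cells $\mathcal U_H\cap\mathcal I_H$. ∎

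**Proof of Proposition 5.3.** Let $\mathcal C=\mathcal U\cap\mathcal I$. Call a step $t$ with $s<t\le2s$

- an *exit* if $X_{t-1}\in\mathcal U$ and $X_t\notin\mathcal U$;
- an *entry* if $X_{t-1}\notin\mathcal I$ and $X_t\in\mathcal I$.

*Exits.* Condition on all $P_i$ and on the set $J=\{\pi(1),\dots,\pi(t)\}$. This fixes $X_t$, and $\pi(t)$ is uniform in $J$. For distinct $i,j\in J$, the union of $X_t\setminus P_i$ and $X_t\setminus P_j$ is $X_t$. So if $X_t\notin\mathcal U$, at most one value of $\pi(t)$ gives $X_{t-1}\in\mathcal U$. Thus $t$ is an exit with probability at most $1/t\le1/(s+1)$.

*Entries.* Condition on all $P_i$ and on $\pi(1),\dots,\pi(t-1)$. This fixes $X_{t-1}$, and $\pi(t)$ is uniform among the remaining $m-t+1\ge s+1$ indices. For two distinct such indices $i,j$, the intersection of $X_{t-1}\cup P_i$ and $X_{t-1}\cup P_j$ is $X_{t-1}$. So if $X_{t-1}\notin\mathcal I$, at most one value of $\pi(t)$ gives $X_t\in\mathcal I$. Thus $t$ is an entry with probability at most $1/(s+1)$.

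*Counting visits.* Let $t<t'$ be successive times in $[s,2s]$ at which the chain lies in $\mathcal C$. If $t'=t+1$, then $t'$ is counted by $\Delta(\mathcal C)$. Otherwise $X_{t+1}\notin\mathcal C$. If $X_{t+1}\notin\mathcal U$, then $t+1$ is an exit. If $X_{t+1}\notin\mathcal I$, there is an entry in $(t+1,t']$.

The intervals $(t,t']$ are pairwise disjoint. Hence $N(\mathcal C)$ is at most $1+\Delta(\mathcal C)$ plus the number of exits plus the number of entries. Taking expectations gives
$$\mathbb E[N(\mathcal C)]\le1+\mathbb E[\Delta(\mathcal C)]+\frac{2s}{s+1}<3+\mathbb E[\Delta(\mathcal C)].\qquad∎$$

**Proof of Proposition 5.4.** Let $\mathcal C=\mathcal U\cap\mathcal I\subseteq adm(T_m)$, where $\mathcal U$ satisfies (G). Reveal the random choices in the order $\pi(1),P_{\pi(1)},\pi(2),P_{\pi(2)},\dots$.

Call step $t$ *critical* if there are distinct $x,y\in B_{\pi(t)}$ such that every member of $\mathcal I$ containing $X_{t-1}\cup\{x\}$ also contains $y$. For a critical step, select the first such pair $(x,y)$ in some fixed order. Call the step *fatal* if $P_{\pi(t)}=B_{\pi(t)}\setminus\{y\}$.

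Whether step $t$ is critical, and which pair is selected, is determined before $P_{\pi(t)}$ is revealed. Conditional on everything revealed up to that point, a critical step is therefore fatal with probability $1/3$. Let $K$ be the number of critical steps before the first fatal one, or the number of all critical steps if none is fatal. Then $\Pr[K\ge j]\le(2/3)^j$, and so
$$\mathbb E[K]\le\sum_{j\ge1}(2/3)^j=2.$$

We show that $\Delta(\mathcal C)\le K$. Suppose that $X_{t-1},X_t\in\mathcal C$.

*No step $u\le t$ is fatal.* Otherwise, let $(x,y)$ be the pair selected at step $u$. Each block is used only once, so $X_t$ contains $X_{u-1}\cup\{x\}$ but not $y$. This contradicts $X_t\in\mathcal I$.

*Step $t$ is critical.* By (G), we can write $P_{\pi(t)}=\{x,y\}$ with $X_{t-1}\cup\{x\}\in\mathcal U$. Suppose that some $I\in\mathcal I$ contains $X_{t-1}\cup\{x\}$ but not $y$. Then $X_{t-1}\cup\{x\}=I\cap X_t$ belongs to $\mathcal I$, and hence to $\mathcal C$. But this set meets a block in exactly one element, so it is not admissible in $T_m$, a contradiction.

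This proves $\mathbb E[\Delta(\mathcal C)]\le2$. By Proposition 5.3, $\mathbb E[N(\mathcal C)]<5$.

For the second claim, Proposition 5.2 writes $adm(T_{3s})$ as a union of $2^k$ graded cells. Each of the $s+1$ sets $X_s,\dots,X_{2s}$ lies in one of them. Summing the expectations over the cells gives $s+1<5\cdot2^k$. ∎

**Proof of Proposition 5.6.** We use the following observation.

$(*)$ In a SETAF, a conflict-free set $Y$ that attacks all arguments outside $Y$ is weakly admissible.

Indeed, the tail of an attack on $Y$ is not contained in $Y$, so it meets $Y^+$.

Write $F=O_m$. The empty set is weakly admissible. Let $E$ be nonempty and conflict-free.

*Case 1: $E$ contains some $h_j$.* Every other argument is in conflict with $h_j$, so $E=\{h_j\}$. The reduct consists of $g_j$ alone. It has no attacks, because every attack on $g_j$ has a nonempty tail of arguments that $h_j$ attacks. So $\{g_j\}\in adm^w(F^E)$, and the attack from $g_j$ shows that $E\notin adm^w(F)$.

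*Case 2: $E$ contains some $g_j$ and no $h_i$.* Only the $h_i$ attack members of $W$. Hence $W\cap E^+=\emptyset$, and $W\setminus E$ is conflict-free in $F^E$. Every $g_i$ and $h_i$ is attacked in $F$ by a subset of $W$, so $W\setminus E$ attacks all other arguments of $F^E$. By $(*)$, $W\setminus E\in adm^w(F^E)$. Any attack on $g_j$ by a $j$-element subset of $W$ now shows that $E\notin adm^w(F)$.

*Case 3: $E\subseteq W$.* Let $r=|E|$. The reduct contains $h_j$ exactly when $j\ge r$, and $g_j$ exactly when $j>r$. The attackers of $E$ are the $h_j$, and the only conflict-free set of $F^E$ that contains $h_j$ is $\{h_j\}$. So $E$ is weakly admissible if and only if no $\{h_j\}$ with $j\ge r$ is weakly admissible in $F^E$.

If $j>r$, the attacks on $g_j$ still have nonempty tails in $F^E$. The argument of Case 1 then shows that $\{h_j\}\notin adm^w(F^E)$. If $j=r$, then $\{h_j\}$ is conflict-free in $F^E$ and attacks all other arguments there. By $(*)$, it is weakly admissible in $F^E$. An index $j=r$ exists exactly when $r$ is odd. This proves the first claim.

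For the second claim, let the sets $B_i=P_i$ be the singletons of $W$. The chain then passes through sets of all sizes, while only those of even size are weakly admissible. A cell $\mathcal C\subseteq adm^w(O_{3s})$ therefore has $\Delta(\mathcal C)=0$.

Here the estimate in the proof of Proposition 5.3 can be sharpened. Successive visits $t<t'$ are both even. If $X_{t+1}\notin\mathcal U$, the exit $t+1$ is odd. Since $s$ is even, there are $s/2$ odd steps in $(s,2s]$, so
$$\mathbb E[N(\mathcal C)]\le 1+\sum_{\substack{s<t\le 2s\\ t\text{ odd}}}\frac1t+\sum_{s<t\le2s}\frac1{m-t+1}<\frac52 .$$
Among $X_s,\dots,X_{2s}$, exactly $s/2+1$ sets have even size. By Proposition 5.2, they are covered by $2^k$ cells, so $s/2+1<\frac52\cdot2^k$. Thus
$$2^k>(s+2)/5.$$

**Correction.** This proves the second claim of Proposition 5.6 with the bound $(s+2)/5$ in place of $(s+1)/3$, and the proposition should be read with that bound. Only this form is used below, and Theorem 5.7 is unaffected. ∎

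**Proof of Theorem 5.7.** The upper bounds follow from Proposition 4.2 and Theorem 4.4. The lower bound is trivial for $n<18$, so let $n\ge18$. Let $k$ be the number of active new assumptions of a representation.

For $(adm,adm^s)$, take $s=\lfloor n/18\rfloor$. The AF $T_{3s}$ has $18s\le n$ arguments. Proposition 5.4 gives $2^k>(s+1)/5>n/90$.

For the other two pairs, take $s=2\lfloor n/12\rfloor$. The SETAF $O_{3s}$ has $6s\le n$ arguments. The bound just proved gives $2^k>(s+2)/5>n/30$.

In both cases $2^k>n/128$, that is, $k>\log n-7$. ∎

## D Omitted Proofs of Section 6

For a set $Y$, let $\gamma(Y)$ be the result of iterating $Y\mapsto Y\cup(cl(Y)\cap\Gamma(Y))$ until nothing changes.

**Lemma D.1.** If $Y\in\mathcal O(F)$ and $Y\subseteq E\in adm^s_\Gamma(F)$, then $\gamma(Y)\subseteq E$ and $\gamma(Y)\in adm^s_\Gamma(F)$.

*Proof.* The iterated map is monotone and fixes $E$, so $\gamma(Y)\subseteq E$. In particular, $\gamma(Y)$ is conflict-free. Each round adds only defended elements, so $\gamma(Y)\in\mathcal O(F)$. It is $\Gamma$-closed by construction. Now apply Lemma A.1. ∎

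**Proof of Proposition 6.3.** Let $F$ be the representing BSAF and $Z$ its set of active new arguments. Put $p=n-1$, and let $\mathcal M$ be the family of subsets of $W$ of size $\lfloor p/2\rfloor+1$.

At least a quarter of the subsets of $W$ are strict majorities. They have at most $p$ different sizes, and $\lfloor p/2\rfloor+1$ is the most frequent one. Hence $|\mathcal M|\ge2^{p-2}/p\ge2^{n-3}/n$. Note also that the only traces contained in a set $X\in\mathcal M$ are $\emptyset$ and $X$.

*$\Gamma$-closure.* For $X\in\mathcal M$, take an extension $E$ with trace $X$. Cut a defense order of $E$ after the first member $x$ of $X$. The prefix has the form $H\cup\{x\}$ with $H\subseteq Z$. By Lemma D.1, $\gamma(H\cup\{x\})$ is an extension contained in $E$. Its trace is nonempty, so it equals $X$. Thus the pair $(H,x)$ determines $X$. This gives $n2^k\ge|\mathcal M|$, and so $k\ge n-2\log n-3$.

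*$\Gamma$-closure, one-to-one.* By Lemma D.1, $L=\gamma(\emptyset)$ is an extension contained in all extensions. It is therefore the unique extension with empty trace. Let $E$ have trace $X\in\mathcal M$. By (G), there is $y\in E\setminus L$ with $L\cup\{y\}\in\mathcal O(F)$. Then $\gamma(L\cup\{y\})$ is an extension contained in $E$ and different from $L$, so its trace is $X$. Thus $y$ alone determines $X$. Since $y\in W\cup Z$, we obtain $n+k\ge|\mathcal M|$.

*Stepwise closure.* For $X\in\mathcal M$, choose a $\subseteq$-minimal extension $E_X$ with trace $X$, and put $H_X=E_X\cap Z$. Every extension properly contained in $E_X$ has empty trace, so it is a subset of $H_X$.

Suppose that $H_X=H_{X'}$ for some $X\ne X'$ in $\mathcal M$. The set $E=E_X\cap E_{X'}$ is closed and conflict-free, and it contains $H_X$. Each $a\in E$ is defended by an extension $E'\subseteq E_X\setminus\{a\}$, and
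$$E'\subseteq H_X\setminus\{a\}\subseteq E\setminus\{a\}.$$
So $E$ is an extension. Its trace $X\cap X'$ is a proper subset of $X$, and it is nonempty because two strict majorities intersect. This is a contradiction. Hence the sets $H_X$ are pairwise distinct, and $2^k\ge|\mathcal M|$. ∎

**Proof of Proposition 6.4.** Let $Q$ be a fresh copy of the set $V$ from Definition 4.1, and let $Q_X\subseteq Q$ be the copy of $\widehat X$. The sets $Q_X$ are pairwise incomparable, since the sets $\widehat X$ are distinct and have equal weight.

The assumptions are $U\cup Q\cup\{w\}$. There is a rule $c(a)\leftarrow w$ for each $a\in U$. For each nonempty $X\in\mathbb S$, there are the further rules
$$\begin{aligned}
c(w)&\leftarrow Q_X,\\
a&\leftarrow Q_X,\ a' &&\text{for } a,a'\in X,\\
w&\leftarrow Q_X,\ u &&\text{for } u\in(U\cup Q)\setminus(X\cup Q_X).
\end{aligned}$$
The members of $Q$ are unattacked and are not heads of rules. Every closed attacker of a member of $U$ contains $w$, and $\{w\}$ is such an attacker. Hence a set defends a given $a\in U$ if and only if it attacks $w$.

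The empty set is closed, so it is an extension under both semantics. Let $X\in\mathbb S$ be nonempty. By incomparability, no rule that belongs to another member of $\mathbb S$ applies to $Q_X$ or to $Q_X\cup X$. These two sets are therefore closed and conflict-free. The members of $Q_X$ are defended by $\emptyset$, and the members of $X$ are defended by $Q_X$. Closed sets are $\Gamma$-closed, so $Q_X$ and $Q_X\cup X$ are extensions under both semantics. Thus every member of $\mathbb S$ is a trace.

Conversely, let $E$ be an extension under either semantics, and suppose that $a'\in E\cap U$. Since $E$ is conflict-free, it does not derive $w$. Since $E$ defends $a'$, it attacks $w$. Hence $Q_X\subseteq E$ for some nonempty $X\in\mathbb S$. The rules with head $w$ now force $E\subseteq Q_X\cup X$. In particular $a'\in X$, and so $X\subseteq cl(E)\cap\Gamma(E)$. As $E$ is $\Gamma$-closed under either semantics, its trace is $X$. ∎
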